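# Distributed Dynamic Pricing for Square MIMO Interference Networks: Twice the Optimal Interference Loss, up to an Additive Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pricing algorithms for MIMO interference networks are known to reach stationary points of the sum-rate, but a stationary point can be very poor. We give a pricing algorithm with a global guarantee for networks whose direct channels are square and nonsingular. Performance is measured by the *interference loss*, the weighted rate given up with respect to interference-free links. Our contributions are: i) a simultaneous best-response scheme, with no step-size and no proximal term, that globally maximizes a lower bound on the sum-rate; ii) a proof that its limiting loss is at most twice that of the best possible code, plus an additive term that is unchanged by a common scaling of the powers and is at most one bit per antenna when two cross-to-direct ratios are at most one; iii) a variant for arbitrary cross channels, which has a constant-factor guarantee against the optimal covariances, up to a constant per antenna, when the eigenmode SNRs in dB are positive and comparable; and iv) examples and reductions showing that the factor two cannot be lowered and that squareness cannot simply be dropped.**

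## I. INTRODUCTION

Links that share a band pay for it in rate, and the purpose of interference pricing is to keep this cost low using only local signaling. Scutari, Palomar, Facchinei and Pang [1], [2] derived prices by partial linearization of the sum-utility. They obtained a simultaneous scheme for MIMO networks, the Distributed Dynamic Pricing Algorithm (DDPA), whose limit points are stationary. Since the global problem is NP-hard [3], they did not ask for more. This leaves open how close distributed pricing can come to the social optimum, or to what an arbitrary code could achieve. The relevant results that we know are the following.

– **Algorithms**: DDPA, WMMSE [4] and the recent tightest interference-linear surrogate [5] guarantee ascent or stationarity. In single-antenna networks, the high-SINR approximation of the sum-rate can be maximized globally, by pricing [6] or by geometric programming [7].

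– **SISO networks**: Treating interference as noise is within a constant gap of capacity when each direct link is stronger, in dB, than its strongest incoming and outgoing cross links combined [8].

– **MIMO networks**: Optimality of treating interference as noise is known for two users with low interference [9], [10], and in generalized degrees of freedom for symmetric networks [11]. The replication bounds of [12] limit the degrees of freedom in terms of the rank of the interference matrix.

In this paper we approximate the rate *lost* to interference. We show that this quantity admits a global guarantee for any number of users and any topology, provided that the direct channels are square and nonsingular. The main result (Theorem 4) states that, up to an explicit additive term, *no code can recover more than half of the rate that our pricing algorithm loses*. The comparison includes interference alignment, rate splitting and structured codes of any length. Theorem 5 gives a factor-$4\kappa$ guarantee against the optimal covariances, with an additive term independent of the cross channels. Here $\kappa$ is the ratio of the largest to the smallest eigenmode SNR in dB, and all these SNRs must exceed 0 dB.

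Several ideas are borrowed. Charging each conflict to both its transmitter and its receiver is the device behind the factor-two relaxation of vertex cover [13]. For single-antenna links whose cross links are weaker than the direct ones, a factor two in generalized degrees of freedom can be read off from the cycle description in [8] and the pairwise bounds in [14]. Our entropy bound is a power-constrained form of the Anantharam–Jog–Nair inequality [15], obtained from its geometric case [16] and channel enhancement [17]. The convergence proof uses geodesic convexity [18] in the manner of [19]. To our knowledge, the resulting guarantees for MIMO networks are new.

Section II formulates the problem and Section III presents the algorithm. Section IV states its global guarantees, Section V examines their limits, and Section VI concludes. All proofs are in the Appendix.

## II. PROBLEM FORMULATION

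We consider $K$ links. After noise whitening, receiver $q$ observes

$$y_q=H_{qq}x_q+\sum_{r\ne q}H_{qr}x_r+z_q,\qquad z_q\sim\mathcal{CN}(0,I).$$

Transmitter $q$ has average power budget $P_q>0$ and weight $w_q>0$. Logarithms are natural, $|A|$ is the determinant, and $\|A\|$ is the spectral norm.

**Assumption 1:** Each $H_{qq}$ is a nonsingular $n_q\times n_q$ matrix. The cross channels $H_{qr}$ are arbitrary. □

Let $\mathcal K_q\triangleq\{Q_q\succeq0:\operatorname{tr}Q_q\le P_q\}$, $\mathcal K\triangleq\prod_q\mathcal K_q$, and $W\triangleq\sum_qw_qn_q$. The interference covariance and the rate of link $q$ are

$$\Phi_q(Q)\triangleq\sum_{r\ne q}H_{qr}Q_rH_{qr}^H,$$

$$r_q(Q)\triangleq\log|I+\Phi_q(Q)+H_{qq}Q_qH_{qq}^H|-\log|I+\Phi_q(Q)|.$$

Let $C_q\triangleq\max_{Q_q\in\mathcal K_q}\log|I+H_{qq}Q_qH_{qq}^H|$ be the capacity of link $q$ alone. The MIMO sum-rate problem of [1] is equivalent to

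$$\underset{Q\in\mathcal K}{\text{minimize}}\quad L(Q)\triangleq\sum_qw_q\,\big(C_q-r_q(Q)\big).\tag{1}$$

We denote its optimal value by $L^\star$.

We also use a stronger benchmark. Let $\mathcal C$ be the Shannon capacity region, with independent messages, known channels, and no feedback or cooperation. The loss of the best code is

$$L_{\rm cap}\triangleq\min_{R\in\mathcal C}\sum_qw_q(C_q-R_q),\qquad 0\le L_{\rm cap}\le L^\star .$$

The additive term in our main result depends on two cross-to-direct ratios,

$$\eta_q\triangleq\sum_{r\ne q}\frac{P_r}{P_q}\|H_{qq}^{-1}H_{qr}\|^2,\qquad \xi_q\triangleq\Big\|\sum_{r\ne q}H_{qr}(H_{rr}^HH_{rr})^{-1}H_{qr}^H\Big\|,$$

through

$$\Delta_q\triangleq n_q\log(1+\eta_q)+n_q\log\max\{1,\xi_q\}.\tag{2}$$

Scaling all the budgets by a common factor leaves $\Delta_q$ unchanged. If $\eta_q,\xi_q\le1$, then $\Delta_q$ is at most one bit per antenna, however large the SNR and the network are.

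## III. A GLOBALLY CONVERGENT PRICING ALGORITHM

### A. Why can marginal prices stall?

In the DDPA, receiver $r$ quotes the marginal cost of interference,

$$w_r\Big[(I+\Phi_r)^{-1}-(I+\Phi_r+H_{rr}Q_rH_{rr}^H)^{-1}\Big].$$

This quote vanishes when link $r$ is silent, so nobody is charged for keeping it silent. The silent link, in turn, evaluates its own channel under the current interference and finds little to gain. One transmitter can thus hold down many links at a strict local optimum (Section V).

We change both rules. Each receiver drops the second term of its quote, and each transmitter evaluates its own rate as if it suffered no interference.

Formally, call matrices $N_q\succ0$ and scalars $\sigma_q\ge1$ *admissible offsets* if $\Phi_q(N)\preceq\sigma_qI$ for all $q$. Define

$$g_q(Q)\triangleq\log|Q_q+N_q|-\log|N_q|-\log|\sigma_qI+\Phi_q(Q)|,\tag{3}$$

and let $G\triangleq\sum_qw_qg_q$ and $G^\star\triangleq\max_{\mathcal K}G$. Our main choice of offsets is

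$$N_q=(H_{qq}^HH_{qq})^{-1},\qquad\sigma_q=\max\{1,\xi_q\}.\tag{4}$$

It is admissible, and it gives

$$g_q(Q)=\log|I+H_{qq}Q_qH_{qq}^H|-\log|\sigma_qI+\Phi_q(Q)|\le r_q(Q).\tag{5}$$

Linearizing the last term of (3) yields the price and the best response

$$\Pi_q(Q)\triangleq\sum_{r\ne q}w_rH_{rq}^H\big(\sigma_rI+\Phi_r(Q)\big)^{-1}H_{rq},$$

$$\widehat Q_q(Q)\triangleq\underset{X\in\mathcal K_q}{\operatorname{argmax}}\ \big\{w_q\log|X+N_q|-\operatorname{tr}(\Pi_q(Q)X)\big\}.\tag{6}$$

### B. The algorithm

The function $G$ is not concave in general, but it is concave along suitable curves. Set

$$\ell\triangleq\max\Big\{1,\ \max_q\log\big(1+P_q\|N_q^{-1}\|\big)\Big\}.$$

**Proposition 1:** *Let the offsets be admissible. Given $Q,Q'\in\mathcal K$, put $\Sigma_q=Q_q+N_q$ and*

$$T_q=\log\big(\Sigma_q^{-1/2}(Q'_q+N_q)\Sigma_q^{-1/2}\big),\qquad Q_q(s)=\Sigma_q^{1/2}e^{sT_q}\Sigma_q^{1/2}-N_q .$$

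*Then: (a) $Q(s)$, $0\le s\le1$, is a curve in $\mathcal K$ from $Q$ to $Q'$; (b) every $g_q(Q(s))$ is concave in $s$; and (c) $\|T_q\|\le\ell$.* □

---

**Algorithm 1: Offset Dynamic Pricing**

**Data:** Admissible offsets and any $Q^{(0)}\in\mathcal K$. Set $t=0$.

**(S.1):** Each receiver $r$ announces $w_r(\sigma_rI+\Phi_r(Q^{(t)}))^{-1}$ to its interferers.

**(S.2):** All the transmitters simultaneously set $Q_q^{(t+1)}=\widehat Q_q(Q^{(t)})$.

**(S.3):** Increase $t$ by one and return to (S.1).

---

**Theorem 2:** *For admissible offsets and any starting point, $G(Q^{(t)})$ is nondecreasing and*

$$\delta_t\triangleq G^\star-G(Q^{(t)})\le\frac{4\ell^2W}{t+2}.$$ □

With the offsets (4), $\ell$ is the logarithm of one plus the largest SNR, or one if that is larger. Accuracy $\varepsilon$ per weighted antenna therefore takes $4\ell^2/\varepsilon$ rounds, whatever the number of users and the cross channels.

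As in the DDPA, each receiver announces one matrix per round. Under (4), transmitter $q$ knows $N_q$, and receiver $q$ obtains $\xi_q=\|\Phi_q(N)\|$ from one pilot measurement. The update (6) is the waterfilling

$$\widehat Q_q=B^{-1/2}\big[w_qI-B^{1/2}N_qB^{1/2}\big]_+B^{-1/2},\qquad B=\Pi_q+\lambda_qI,$$

where $\lambda_q\ge0$ is the multiplier of the power budget.

## IV. GLOBAL GUARANTEES

### A. Comparison with the best code

The link to capacity is that $G^\star$ also bounds the information-theoretic counterpart of $G$, over all input distributions and block lengths. Below, a matrix acts on a block of $m$ symbols one symbol at a time.

**Proposition 3:** *Let the offsets be admissible. Let $x_q\in\mathbb C^{mn_q}$ be independent random vectors with $\mathbb E\|x_q\|^2\le mP_q$, and put $i_q=\sum_{r\ne q}H_{qr}x_r$. Let $u_q$ and $v_q$ be independent memoryless Gaussian noises with laws $\mathcal{CN}(0,N_q)$ and $\mathcal{CN}(0,\sigma_qI)$ per symbol. Then*

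$$\frac1m\sum_qw_q\big[I(x_q;x_q+u_q)-I(x_{-q};i_q+v_q)\big]\le G^\star+\sum_qw_qn_q\log\sigma_q.$$ □

The rate of a code is limited by the information its transmitter sends. It is also limited by the room that interference leaves at its receiver. Proposition 3 controls the sum of the two limits, and this is where the factor two comes from.

**Theorem 4:** *Suppose that Assumption 1 holds, and let $\Delta_q$ be given by (2).*

*(a) With the offsets (4), the iterates of Algorithm 1 satisfy*

$$L(Q^{(t)})\le2L_{\rm cap}+\sum_qw_q\Delta_q+\frac{4\ell^2W}{t+2}.$$

*In particular, the same bound holds with $L^\star$ in place of $L_{\rm cap}$.*

*(b) For every $R\in\mathcal C$ there is a single profile $Q\in\mathcal K$ such that*

$$C_q-r_q(Q)\le2\,(C_q-R_q)+\Delta_q\qquad\text{for all }q.$$ □

Part (b) holds link by link and needs no time sharing. Part (a) is inherited by any ascent method for the sum-rate started at $Q^{(t)}$, so a local refinement does not destroy the guarantee.

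To interpret the result, fix the channels and let the budgets grow in proportion. If the best code retains a fraction $\theta$ of the interference-free weighted rate, then the algorithm retains, in the limit, at least $2\theta-1-o(1)$. This is informative only when $\theta>1/2$, as can happen when the cross links are sparse or of low rank. Section V shows that near $\theta=1/2$ even the optimum of (1) may retain an arbitrarily small fraction.

### B. Arbitrarily strong cross channels

A comparison with capacity needs an additive term that grows with the cross channels. Take two single-antenna links with unit weights and direct gains, budgets $P$, and cross power gains $1+P$. Each receiver can decode and cancel the interference, so $L_{\rm cap}=0$ [20]. Yet one link always has SINR at most one, so $L^\star\ge\log(1+P)-\log2$.

Against the optimum of (1), this dependence can be removed at the cost of a larger factor.

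**Theorem 5:** *Suppose that Assumption 1 holds and that the eigenvalues of all the matrices $(P_q/n_q)H_{qq}^HH_{qq}$ lie in $[\rho_-,\rho_+]$, with $\rho_->1$. Let $\kappa=\log\rho_+/\log\rho_-$. Run Algorithm 1 with $\sigma_q=1$ and $N_q=\nu(P_q/n_q)I$, where*

$$\nu^{-1}\ge\rho_++\max_q\sum_{r\ne q}\frac{P_r}{n_r}\|H_{qr}\|^2 .$$

*These offsets are admissible, and*

$$L(Q^{(t)})\le4\kappa L^\star+14\kappa W+\frac{8\ell^2W}{t+2}.$$ □

Here the cross channels affect only the number of rounds, through $\ell=\max\{1,\log(1+\max_qn_q/\nu)\}$. We do not know whether $4\kappa$ is the best factor in this setting.

## V. EXAMPLES AND LIMITS

Given a graph on $K\ge2$ vertices, form a single-antenna network with $w_q=1$, $P_q=P$, $H_{qq}=\sqrt{-1}$, and $H_{qr}=1/K$ on the edges and zero elsewhere. In these *graph networks* $\eta_q,\xi_q\le1$, so the additive term of Theorem 4 is at most $K\log2$.

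**Proposition 6:**

*(a) For the star graph and $P\ge2K^4$, problem (1) has a strict local minimum with loss $(K-1)\log(1+P)$, while $L^\star\le\log(1+P)$.*

*(b) For the complete graph, $L_{\rm cap}\le\frac K2\log(1+P)$ and*

$$L^\star\ge(K-1)\big[\log(1+P)-\log(1+K^2)\big].$$

*(c) Fix $\varepsilon\in(0,1)$ and $b\ge0$. A polynomial-time algorithm achieving $L\le(2-\varepsilon)L^\star+bW$ on graph networks, with $P$ given in binary, would approximate minimum vertex cover within $2-\varepsilon/2$.*

*(d) Fix $c\ge1$ and $b\ge0$. If links with one transmit antenna and a constant number of receive antennas (depending on $c$) are allowed, then achieving $L\le cL^\star+bW$ is NP-hard. Here $W$ counts receive antennas.* □

The point in (a) is stationary, hence a fixed point of the DDPA for every proximal gain [1, Prop. 1]. On the same network, Algorithm 1 has limiting loss at most $2\log(1+P)+K\log2$ from every starting point.

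By (b), no choice of covariances can lower the factor two in Theorem 4. By (c), an efficient centralized method cannot lower it against $L^\star$ either, unless vertex cover can be approximated below two. That is NP-hard under the Unique Games Conjecture [21], and a recent preprint establishes NP-hardness without the conjecture [22]. By (d), unless P = NP, no constant factor holds over all antenna configurations.

## VI. CONCLUSIONS

In MIMO networks with square nonsingular direct channels, a small change in the prices makes simultaneous best responses globally maximize a lower bound on the sum-rate. The resulting interference loss is at most twice that of any code, up to the additive term (2), and the factor two cannot be lowered. The best factor for a given rectangular antenna configuration, and the best factor for arbitrarily strong MIMO cross channels, remain open.

## APPENDIX

### A. Proof of Proposition 1

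(a) The endpoints are $Q$ and $Q'$. The matrix $Q_q(s)+N_q$ is the weighted geometric mean of $Q_q+N_q$ and $Q_q'+N_q$. This mean is monotone in both arguments [23], so $Q_q(s)+N_q\succeq N_q$. The inequality $e^{sx}\le1-s+se^x$ gives $Q_q(s)\preceq(1-s)Q_q+sQ_q'$, so the budget is respected.

(b) The term $\log|Q_q(s)+N_q|$ is affine in $s$. Next,

$$\sigma_qI+\Phi_q(Q(s))=\big[\sigma_qI-\Phi_q(N)\big]+\Phi_q(Q(s)+N).$$

The bracket is positive semidefinite. Diagonalizing it and the matrices $T_r$, we can write the right side as a finite sum $\sum_je^{s\alpha_j}f_jf_j^H$, with real $\alpha_j$ and vectors $f_j$. By the Cauchy–Binet formula, its determinant is a nonnegative combination of exponentials in $s$. It is therefore log-convex.

(c) Both $Q_q+N_q$ and $Q'_q+N_q$ lie between $N_q$ and $N_q+P_qI\preceq e^\ell N_q$. ∎

### B. Proof of Theorem 2

Write $Q=Q^{(t)}$, $\Pi_q=\Pi_q(Q)$ and $\Sigma_q=Q_q+N_q$. Concavity of the log-determinant gives, for every $X\in\mathcal K$,

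$$G(X)-G(Q)\ge\widetilde G(X)\triangleq\sum_q\Big[w_q\log\frac{|X_q+N_q|}{|\Sigma_q|}-\operatorname{tr}\big(\Pi_q(X_q-Q_q)\big)\Big].$$

The iterate $Q^{(t+1)}$ maximizes $\widetilde G$ over $\mathcal K$. Put $A_q=\Sigma_q^{1/2}\Pi_q\Sigma_q^{1/2}\succeq0$. By admissibility,

$$\sum_q\operatorname{tr}A_q=\sum_rw_r\operatorname{tr}\big[(\sigma_rI+\Phi_r(Q))^{-1}\Phi_r(Q+N)\big]\le W.$$

Take the curve of Proposition 1 from $Q$ to a maximizer of $G$. The derivative of $G(Q(s))$ at $s=0$ is $d=\sum_q\operatorname{tr}[(w_qI-A_q)T_q]$. Parts (b) and (c) give $\delta_t\le d\le2\ell W$.

Since $e^x-1\le x+x^2$ for $|x|\le1$, for $0\le s\le1/\ell$ we have

$$\widetilde G(Q(s))=\sum_q\big[sw_q\operatorname{tr}T_q-\operatorname{tr}\big(A_q(e^{sT_q}-I)\big)\big]\ge s\delta_t-s^2\ell^2W.$$

The choice $s=\delta_t/(2\ell^2W)\le1/\ell$ yields

$$\delta_{t+1}\le\delta_t-\frac{\delta_t^2}{4\ell^2W}.$$

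As long as the errors are positive, $1/\delta_{t+1}\ge1/\delta_t+1/(4\ell^2W)$. Together with $\delta_0\le2\ell^2W$, this proves the bound. ∎

### C. Proof of Proposition 3

Let $D(a)$ be the relative entropy of a random vector $a$ with respect to $\mathcal{CN}(0,I)$. The following lemma is a form of the geometric inequality in [16, Prop. 7]. We include a proof.

**Lemma 7:** *Let $a_1,\dots,a_K$ be independent and centered, with finite second moments and finite $D(a_q)$. Let $b_r=\sum_qB_{rq}a_q+B_{r0}e_r$, where the $e_r\sim\mathcal{CN}(0,I)$ are independent of the $a_q$. Suppose that*

$$\sum_qB_{rq}B_{rq}^H+B_{r0}B_{r0}^H=I\ \ \text{for all }r,\qquad\sum_rw_rB_{rq}^HB_{rq}\preceq w_qI\ \ \text{for all }q.$$

*Then $\sum_rw_rD(b_r)\le\sum_qw_qD(a_q)$.*

*Proof:* Pass to real coordinates, scaled so that the reference law is the standard Gaussian $\gamma$. For $s>0$, let $a^s=e^{-s}a+\sqrt{1-e^{-2s}}\,\zeta$, with an independent $\zeta\sim\gamma$. Let $\varrho(a^s)$ be the gradient of the log-density of $a^s$ relative to $\gamma$, evaluated at $a^s$. De Bruijn's identity [24] states that

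$$D(a)=\int_0^\infty\mathbb E\|\varrho(a^s)\|^2\,ds.$$

The score is characterized by $\mathbb E[\operatorname{div}f(a^s)-a^s\cdot f(a^s)]=-\mathbb E[\varrho(a^s)\cdot f(a^s)]$ for smooth bounded fields $f$ with bounded derivatives. Constant fields show that $\mathbb E\varrho(a_q^s)=0$.

By the first hypothesis, $b_r^s$ can be realized as $\sum_qB_{rq}a_q^s+B_{r0}e_r$. Apply the characterization to the field $B_{rq}^Tf(b_r^s)$ in each variable $a_q^s$. Apply it also to $B_{r0}^Tf(b_r^s)$ in the variable $e_r$, whose score is zero. Summing, and using the first hypothesis again, gives

$$\varrho(b_r^s)=\mathbb E\Big[\sum_qB_{rq}\,\varrho(a_q^s)\ \Big|\ b_r^s\Big].$$

The summands are independent and centered, so $\mathbb E\|\varrho(b_r^s)\|^2\le\sum_q\mathbb E\|B_{rq}\varrho(a_q^s)\|^2$. Multiply by $w_r$, sum over $r$, use the second hypothesis, and integrate in $s$. ∎

*Step 1: enhancement.* We may center the $x_q$. Let $Q$ maximize $G$ over $\mathcal K$, and write $\Pi_q=\Pi_q(Q)$. The KKT conditions provide $\lambda_q\ge0$ and $M_q\succeq0$ with

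$$w_q(Q_q+N_q)^{-1}+M_q=\Pi_q+\lambda_qI,\qquad M_qQ_q=0,\qquad\lambda_q(P_q-\operatorname{tr}Q_q)=0.$$

Define $\widetilde N_q=(N_q^{-1}+M_q/w_q)^{-1}\preceq N_q$ and $\widetilde\Sigma_q=Q_q+\widetilde N_q$. Since $M_qQ_q=Q_qM_q=0$, we have

$$I+\widetilde N_q^{-1}Q_q=I+N_q^{-1}Q_q,\qquad(I+N_q^{-1}Q_q)M_q=M_q.$$

Using $\widetilde\Sigma_q^{-1}=(I+\widetilde N_q^{-1}Q_q)^{-1}\widetilde N_q^{-1}$, we obtain

$$\frac{|\widetilde\Sigma_q|}{|\widetilde N_q|}=\frac{|Q_q+N_q|}{|N_q|},\qquad w_q\widetilde\Sigma_q^{-1}=\Pi_q+\lambda_qI.\tag{7}$$

*Step 2: normalization.* Let $\Omega_r=\sigma_rI+\Phi_r(Q)$ and $F_r=\sigma_rI-\Phi_r(\widetilde N)\succeq0$, so that $\Omega_r=F_r+\Phi_r(\widetilde\Sigma)$. Take independent memoryless noises $\tilde u_q\sim\mathcal{CN}(0,\widetilde N_q)$, and set

$$a_q=\widetilde\Sigma_q^{-1/2}(x_q+\tilde u_q),\qquad B_{rq}=\Omega_r^{-1/2}H_{rq}\widetilde\Sigma_q^{1/2}\ \ (q\ne r),$$

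with $B_{rr}=0$ and $B_{r0}=\Omega_r^{-1/2}F_r^{1/2}$. The vector $b_r$ of Lemma 7 then has the law of $\Omega_r^{-1/2}(i_r+v_r)$. The first hypothesis of the lemma holds by construction. The second holds because (7) gives

$$\sum_rw_rB_{rq}^HB_{rq}=w_qI-\lambda_q\widetilde\Sigma_q.\tag{8}$$

*Step 3: the bound.* Since $\widetilde N_q\preceq N_q$, data processing gives

$$I(x_q;x_q+u_q)\le I(x_q;x_q+\tilde u_q)=h(a_q)-mn_q\log(\pi e)+m\log\frac{|\widetilde\Sigma_q|}{|\widetilde N_q|}.$$

Also,

$$I(x_{-q};i_q+v_q)=h(b_q)-mn_q\log(\pi e)+m\log|\Omega_q|-mn_q\log\sigma_q .$$

By (3) and (7), it remains to prove $\sum_qw_q[h(a_q)-h(b_q)]\le0$.

In complex dimension $k$, $h(a)=\mathbb E\|a\|^2+k\log\pi-D(a)$. By Lemma 7, it thus suffices to bound the second moments. Independence and centering give

$$\mathbb E\|b_r\|^2-mn_r=\sum_q\big(\mathbb E\|B_{rq}a_q\|^2-m\operatorname{tr}B_{rq}^HB_{rq}\big).$$

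Combining this with (8),

$$\sum_qw_q\big(\mathbb E\|a_q\|^2-\mathbb E\|b_q\|^2\big)=\sum_q\lambda_q\big(\mathbb E\|x_q\|^2-m\operatorname{tr}Q_q\big)\le m\sum_q\lambda_q(P_q-\operatorname{tr}Q_q)=0.$$ ∎

### D. Proof of Theorem 4

Use the offsets (4), and consider reliable codes of length $m\to\infty$ and rates $R_q$. The inputs are independent, and Fano's inequality gives $m(R_q-o(1))\le I(x_q;y_q)$. We bound this information in two ways.

First, since $H_{qq}^{-1}z_q$ has covariance $N_q$,

$$I(x_q;y_q)\le I(x_q;y_q\mid x_{-q})=I(x_q;x_q+u_q).\tag{9}$$

Second, the chain rule and $\sigma_q\ge1$ give

$$I(x_q;y_q)=I(x;y_q)-I(x_{-q};i_q+z_q)\le I(x;y_q)-I(x_{-q};i_q+v_q).\tag{10}$$

Let $\bar Q_r\in\mathcal K_r$ be the time-averaged input covariances, and put $X=\bar Q_q+H_{qq}^{-1}\Phi_q(\bar Q)H_{qq}^{-H}$. Then $\operatorname{tr}X\le(1+\eta_q)P_q$. The Gaussian maximum-entropy bound gives

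$$\tfrac1mI(x;y_q)\le\log|I+H_{qq}XH_{qq}^H|\le C_q+n_q\log(1+\eta_q).$$

Add (9) and (10), sum with the weights $w_q$, apply Proposition 3, and let $m\to\infty$. We obtain

$$\sum_qw_q\,(2R_q-C_q-\Delta_q)\le G^\star\qquad\text{for all }R\in\mathcal C.\tag{11}$$

(a) By (5), $L(Q^{(t)})\le\sum_qw_qC_q-G^\star+\delta_t$. Now apply (11) and Theorem 2.

(b) Let $\mathcal S$ be the set of vectors in $\mathbb R^K$ that are componentwise at most $(g_q(Q))_q$ for some $Q\in\mathcal K$. It is closed because $\mathcal K$ is compact, and it is convex by Proposition 1. Suppose that $(2R_q-C_q-\Delta_q)_q\notin\mathcal S$. Then a hyperplane separates this point strictly from $\mathcal S$. Its normal $w$ is nonnegative, and by compactness it can be perturbed to be positive. Since the $g_q$ do not depend on $w$, this contradicts (11). So the point lies in $\mathcal S$, and (5) completes the proof. ∎

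### E. Proof of Theorem 5

Rescale the inputs so that $P_q=n_q$, and write $\rho=\rho_+$. Then $N_q=\nu I$, $\nu\le1/\rho$ and $\Phi_q(N)\preceq I$, so the offsets are admissible.

For $A\succ0$ and $B\succeq0$, put

$$f(A,B)=\log|A+B|-\log|A|,\qquad\psi_\rho(A,B)=\log|A+B|-\log|A+B/\rho|.$$

The function $\psi_\rho$ is the sum of $\log\frac{1+\mu}{1+\mu/\rho}$ over the eigenvalues $\mu$ of $A^{-1}B$. Hence $\psi_\rho$, like $f$, is nonincreasing in $A$ and nondecreasing in $B$. Each summand is concave in $\log\rho$ and vanishes at $\rho=1$, so $\psi\triangleq\psi_{\rho_+}\le\kappa\psi_{\rho_-}$. Monotonicity also gives a triangle inequality: for $A,B,C\succ0$,

$$\psi(A,C)\le\psi(A,B+C)=\psi(A+C/\rho,B)+\psi(A+B,C)\le\psi(A,B)+\psi(B,C).\tag{12}$$

Let $Y\in\mathcal K$ be a positive definite competitor. By continuity, it suffices to prove the theorem with $L(Y)$ in place of $L^\star$. Write

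$$Q=Q^{(t)},\qquad X=Q+N,\qquad\Omega=I+\Phi(X),\qquad\Theta=I+\Phi(Y).$$

We omit the user index, and $\sum w(\cdot)$ denotes the weighted sum over users. Note that $\log|I+Y|\le n\log2$ and $\log|I+X|\le n\log3$, because $\operatorname{tr}Y\le n$ and $\operatorname{tr}X\le2n$. Set

$$\Lambda=\sum w\,[\psi(Y,I)+\psi(I,\Theta)].$$

*Step 1: comparing $\psi$ with the loss.* Let $H$ be the direct channel, $S=HH^H$ and $V=(H^HH)^{-1}$. For any $Z\in\mathcal K_q$ and $A\succeq I$,

$$f(A,HZH^H)\le f(A,S)+f(A+S,HZH^H)\le f(A,S)+f(S,HZH^H)\le f(A,S)+n\log2.\tag{13}$$

In particular, $\log|I+S|\le C\le\log|I+S|+n\log2$.

For $A\succeq I$ define

$$J(S,A)=\log|I+S|-f(A,S)=\log|A|-f(I+S,A-I).$$

This is nondecreasing in $S$. Comparing eigenvalue by eigenvalue shows that $J(\rho'I,A)$ and $\psi_{\rho'}(I,A)$ differ by at most $n\log2$ for every $\rho'\ge1$.

For the competitor, (13) gives

$$C-r(Y)\ge J(S,\Theta)-n\log2\ge\psi_{\rho_-}(I,\Theta)-2n\log2.$$

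Ignoring its interference gives

$$C-r(Y)\ge\log|V+I|-\log|V+Y|\ge f(V+Y,I)-n\log2\ge\psi_{\rho_-}(Y,I)-n\log2.$$

Therefore

$$\Lambda\le2\kappa L(Y)+3\kappa W\log2.\tag{14}$$

For the iterate, $r(Q)\ge f(\Omega,HQH^H)$, so

$$C-r(Q)\le n\log2+J(S,\Omega)+f(\Omega+HQH^H,S).$$

Here $J(S,\Omega)\le\psi(I,\Omega)+n\log2$. The last term is at most $f(V+Q,I)\le f(Q+I/\rho,I)\le\psi(X,I)+2n\log2$, where we used $\nu\le1/\rho\le1$. Thus

$$L(Q)\le\sum w\,[\psi(X,I)+\psi(I,\Omega)]+W\log16.\tag{15}$$

*Step 2: near-optimality of $X$.* Let $G^\circ(Z)=\sum w[\log|Z|-\log|I+\Phi(Z)|]$. If $Z\succ0$ and $\operatorname{tr}Z_q\le cn_q$ for all $q$, with $c\ge1$, then $Z/c\in\mathcal K$. Using $G(Z/c)\le G(Q)+\delta_t$ and $\Omega\preceq2(I+\Phi(Q))$, we get

$$G^\circ(Z)\le G^\circ(X)+W\log(2c)+\delta_t.\tag{16}$$

We apply (16) to two perturbations of $X$. They use the parallel sum $A:B=(A^{-1}+B^{-1})^{-1}$, which is dominated by both $A$ and $B$.

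*Step 3: raising $X$.* Take $Z=X+(Y:\rho X)$, with $c=3$. In terms of the eigenvalues $\mu$ of $X^{-1}Y$,

$$\log|Z|-\log|X|=\sum_\mu\log\Big(1+\frac{\mu\rho}{\mu+\rho}\Big)\ge\psi(X,Y).$$

The added interference $E=\Phi(Y:\rho X)$ satisfies $E\preceq\rho\Omega$ and $E\preceq\Theta$. Hence

$$f(\Omega,E)\le\psi(\Omega,E)+n\log2\le\psi(I,\Theta)+n\log2.$$

By (16), $\sum w\,\psi(X,Y)\le\sum w\,\psi(I,\Theta)+W\log12+\delta_t$. By (12),

$$\sum w\,\psi(X,I)\le\Lambda+W\log12+\delta_t.\tag{17}$$

*Step 4: lowering $X$.* Take $Z=X:(Y+X/\rho)$, with $c=2$. By (12) and $\psi(I,X)\le\log|I+X|$,

$$\log|X|-\log|Z|=f(Y+X/\rho,X)\le\psi(Y,X)+n\log2\le\psi(Y,I)+n\log6.$$

The matrix $\Omega'=I+\Phi(Z)$ is dominated by both $\Omega$ and $\Theta+\Omega/\rho$. So $2\Omega'^{-1}\succeq\Omega^{-1}+(\Theta+\Omega/\rho)^{-1}$, and

$$\log|\Omega|-\log|\Omega'|\ge f(\Theta+\Omega/\rho,\Omega)-n\log2\ge\psi(\Theta,\Omega)-n\log2.$$

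By (16), $\sum w\,\psi(\Theta,\Omega)\le\sum w\,\psi(Y,I)+W\log48+\delta_t$. By (12),

$$\sum w\,\psi(I,\Omega)\le\Lambda+W\log48+\delta_t.\tag{18}$$

Combining (14), (15), (17) and (18),

$$L(Q)\le4\kappa L(Y)+(6\kappa\log2+\log9216)\,W+2\delta_t.$$

The coefficient of $W$ is less than $14\kappa$, and Theorem 2 bounds $\delta_t$. ∎

### F. Proof of Proposition 6

In a graph network, the product of the SINRs of two adjacent links is at most $K^4$. So, for any powers, the links with SINR at most $K^2$ form a vertex cover. If this cover has size $k$, then

$$L\ge k\,[\log(1+P)-\log(1+K^2)].\tag{19}$$

Conversely, let $\tau$ be the minimum size of a vertex cover. Silencing such a cover and using full power elsewhere gives $L^\star\le\tau\log(1+P)$.

(a) Here $\tau=1$. Give the center full power and silence the leaves, so that the loss is $(K-1)\log(1+P)$. The derivative of the sum-rate with respect to the power of the center is positive. With respect to the power of a leaf, it equals

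$$\frac1{1+P/K^2}-\frac{P}{K^2(1+P)},$$

which is negative for $P\ge2K^4$. This vertex of the feasible box is therefore a strict local minimum of $L$.

(b) Here $\tau=K-1$, so (19) gives the bound on $L^\star$. For the other bound, use real codebooks, as in the alignment example of [25]. The interference is then real and the desired signal is imaginary. Each link achieves $\frac12\log(1+2P)\ge\frac12\log(1+P)$.

(c) Take $1+P=(1+K^2)^{K^2}$, which has polynomially many bits. By (19), the output yields a cover of size $k$ with

$$(1-K^{-2})\,k\le(2-\varepsilon)\tau+b/K.$$

For large $K$ and $\tau\ge1$, this gives $k\le(2-\varepsilon/2)\tau$. Small graphs can be solved exactly.

(d) Vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within any factor below $k-1$, for $k\ge3$ [26]. Fix $k>2c+3$, and take such a hypergraph with $v$ vertices and minimum cover size $\tau\ge1$. Build a network with all budgets equal to $P$, as follows.

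- Each vertex $j$ is a single-antenna link with unit gain and weight, and it suffers no interference. Call its power $p_j$.
- Each hyperedge $e$ is a link of weight $v^2$ with one transmit antenna, $k$ receive antennas, and the all-ones direct channel. It interferes with nobody. Each of its $k$ vertices interferes with unit gain on a different one of its antennas.

At full power, link $e$ has rate $\log(1+P\sum_{j\in e}(1+p_j)^{-1})$. Its loss is therefore always at least $\min_{j\in e}\log(1+p_j)-\log2$. At full power its loss is at most $\log k$ if some $p_j$, $j\in e$, is zero. Hence $L^\star\le\tau\log(1+P)+W$.

Choose $P$, with polynomially many bits, so that $\log(1+P)\ge(c+b+4)W$. The assumed algorithm then achieves $L\le(c\tau+1)\log(1+P)$. Since hyperedges have weight $v^2$, for large $v$ every hyperedge must contain a vertex with $\log(1+p_j)\le\frac12\log(1+P)$. Each such vertex loses at least $\frac12\log(1+P)$. These vertices thus form a cover of size at most $2(c\tau+1)\le(2c+2)\tau$, and $2c+2<k-1$. ∎

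## REFERENCES

[1] G. Scutari, D. P. Palomar, F. Facchinei, and J.-S. Pang, "Distributed dynamic pricing for MIMO interfering multiuser systems: A unified approach," *Proc. NetGCooP*, 2011.

[2] G. Scutari, F. Facchinei, P. Song, D. P. Palomar, and J.-S. Pang, "Decomposition by partial linearization: Parallel optimization of multi-agent systems," *IEEE Trans. Signal Process.*, 2014.

[3] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, 2008.

[4] Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He, "An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel," *IEEE Trans. Signal Process.*, 2011.

[5] A. Khan, "The interference-conjugate transform: The tightest interference-linear surrogate for power control, scheduling and beamforming in wireless networks," arXiv:2610.37794, 2026.

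[6] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, 2006.

[7] M. Chiang, C. W. Tan, D. P. Palomar, D. O'Neill, and D. Julian, "Power control by geometric programming," *IEEE Trans. Wireless Commun.*, 2007.

[8] C. Geng, N. Naderializadeh, A. S. Avestimehr, and S. A. Jafar, "On the optimality of treating interference as noise," *IEEE Trans. Inf. Theory*, 2015.

[9] V. S. Annapureddy and V. V. Veeravalli, "Sum capacity of MIMO interference channels in the low interference regime," *IEEE Trans. Inf. Theory*, 2011.

[10] X. Shang and H. V. Poor, "Noisy-interference sum-rate capacity for vector Gaussian interference channels," arXiv:1108.0870, 2011.

[11] C. Geng and S. A. Jafar, "On the optimality of zero-forcing and treating interference as noise for K-user MIMO interference channels," *Proc. IEEE ISIT*, 2016.

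[12] B. Yuan, H. Sun, and S. A. Jafar, "Replication-based outer bounds and the optimality of 'half the cake' for rank-deficient MIMO interference networks," arXiv:1510.05725, 2015.

[13] G. L. Nemhauser and L. E. Trotter, "Vertex packings: Structural properties and algorithms," *Math. Program.*, 1975.

[14] R. H. Etkin, D. N. C. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, 2008.

[15] V. Anantharam, V. Jog, and C. Nair, "Unifying the Brascamp–Lieb inequality and the entropy power inequality," *IEEE Trans. Inf. Theory*, 2022.

[16] E. Aras, T. A. Courtade, and A. Zhang, "Equality cases in the Anantharam–Jog–Nair inequality," arXiv:2206.11809, 2022.

[17] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, 2006.

[18] A. Wiesel, "Geodesic convexity and covariance estimation," *IEEE Trans. Signal Process.*, 2012.

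[19] M. Weber and S. Sra, "Global optimality for Euclidean CCCP under Riemannian convexity," *Proc. ICML*, 2023.

[20] A. B. Carleial, "A case where interference does not reduce capacity," *IEEE Trans. Inf. Theory*, 1975.

[21] S. Khot and O. Regev, "Vertex cover might be hard to approximate to within 2 − ε," *J. Comput. Syst. Sci.*, 2008.

[22] OpenAI, "The factor-two hardness threshold for vertex cover," preprint, github.com/openai/math, Sept. 2026.

[23] F. Kubo and T. Ando, "Means of positive linear operators," *Math. Ann.*, 1980.

[24] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[25] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

[26] I. Dinur, V. Guruswami, S. Khot, and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM J. Comput.*, 2005.
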